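\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsthm,amsfonts}
\usepackage[tbtags]{amsmath}
\usepackage{natbib}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Equilibrium selection at a fixed noise level using Fictitious Play and a perturbed constant-gain Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variants of fictitious play that filter the opponents' propensities have been observed to find better equilibria than the classic algorithm. We prove that a filter of this kind can select an equilibrium exactly, with no annealing and no limit of vanishing noise. The players choose exact best responses and update their estimates by a constant-gain Kalman step, perturbed by Gaussian noise of fixed variance.

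We consider finite games without payoff ties. In $2\times2$ coordination games with a risk-dominant equilibrium, for every positive gain and noise level, the fraction of iterations in which that equilibrium is played tends to one almost surely. In larger weakly acyclic games, which include potential games, we require the noise level to be below a threshold that depends on the game and the gain. With any number of players and actions, pure Nash equilibria are then played with limiting frequency one. With two players, play concentrates on the top cycle of the pairwise risk dominance relation. In particular, the algorithm finds the unique global optimum of a two-player potential game whenever best responses to mixtures of the optimum and another equilibrium use only the actions of these two equilibria.
\end{abstract}

\section{Introduction}
When a decentralised optimisation task is cast as a potential game, its local optima become pure Nash equilibria. There are then two questions to ask about a learning algorithm: whether it reaches an equilibrium, and which one it reaches.

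In classic fictitious play the beliefs approach the set of equilibria of a potential game \citep{ms}, but the players treat their opponents as stationary. \citet{sl} replaced this assumption with a state space model in which each opponent's propensities follow a random walk, and tracked the propensities with particle filters. \citet{s13} used the cheaper extended Kalman filter (EKF), and broke symmetries by putting a small Gaussian perturbation inside the filter. He argued that the resulting algorithm converges in potential games with two actions per player, and \citet{sv} state an extension to more actions. In the simulations of \citet{s13} the algorithm also reached higher rewards than fictitious play. The convergence statements do not explain this, because they treat all pure equilibria alike.

The standard theory of equilibrium selection relies on a limit. Best responses with mistakes select the risk-dominant equilibrium of a $2\times2$ game as the probability of a mistake tends to zero \citep{kmr,young}, and \citet{kr} give extensions to symmetric games with a bandwagon property. Log-linear learning selects the maximiser of the potential as the temperature tends to zero \citep{blume}. At a fixed noise level these processes are irreducible finite Markov chains, so every equilibrium keeps a positive share of the time. The selection results of \citet{williams} for discounted stochastic fictitious play, and of \citet{bfp} for payoffs that follow a random walk, also send a parameter to zero. Persistent noise in cumulative payoffs favours pure strategies \citep{clm}, but it leaves every strict equilibrium attracting \citep{mm}.

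In this article we show that noise inside a propensity filter gives exact selection while all parameters stay fixed. We keep the state space model, the softmax beliefs and the simultaneous exact best responses of \citet{s13}. We change the filter: its gain is a constant $\gamma>0$, and the perturbation, which has standard deviation $\chi>0$, is added to its mean. The filter uses neither the payoffs nor the iteration number. For games without ties we prove the following, almost surely and from any initial propensities.
\begin{itemize}
\item In a $2\times2$ coordination game with a risk-dominant equilibrium, for all $\gamma$ and $\chi$, that equilibrium is played in all but $O(T^{1-\delta})$ of the first $T$ iterations, for some $\delta>0$ (Theorem \ref{th1}).
\item In a weakly acyclic game with any number of players and actions, for every sufficiently small fixed $\chi$, pure equilibria are played with limiting frequency one (Theorem \ref{th2}).
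\item In a two-player weakly acyclic game, for every sufficiently small fixed $\chi$, all but $O(T^{1-\delta})$ iterations are spent in the top cycle of pairwise risk dominance. For generic payoffs no smaller set has this property (Theorem \ref{th3}). Under a bandwagon condition this gives the global optimum of a potential game (Corollary \ref{cor}).
\end{itemize}
Convergence to some pure equilibrium can be obtained by other means, such as inertia \citep{mas}. The main contribution is the selection.

The mechanism is as follows. While an equilibrium is being played, a confident filter learns almost nothing, so its estimate moves like a random walk. Occasionally one player loses confidence and briefly deviates. His own estimate is then corrected, but the deviation reduces the confidence of his opponent. The two confidence levels therefore behave like a random walk in a quadrant whose reflections are tilted towards the corner, and at the corner the players can change equilibrium. The duration of a stay has a polynomial tail, with an exponent set by the tilt. The risk-dominant equilibrium provokes fewer deviations and has the heavier tail, so its stays take up almost all of the time.

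The exponent, and the homogeneous test functions that we use, originate in the work of \citet{vw} on Brownian motion in a wedge. They were adapted to random walks by \citet{aim}. The closest probabilistic work is that of \citet{cmw}, who obtain effective reflection angles for lattice walks from the invariant measure of a one-dimensional boundary chain. Our process has a continuous state space, no hard boundary and several cones of arbitrary dimension, so we prove the estimates that we need directly.

Section \ref{background} contains the definitions and Section \ref{algorithm} the algorithm. Section \ref{theory} presents the convergence and selection results, which Section \ref{examples} applies to three games. Section \ref{conclusion} concludes. The propositions are proved in the appendices.

\section{Background}
\label{background}

\subsection{Game theory definitions}
There are finitely many players. Player $i$ has a finite action set $S^i$ and a reward $u^i(s)$, where $s=(s^i,s^{-i})$ is the joint action. Rewards are extended multilinearly to mixed strategies. Throughout the article the game has \emph{no ties}:
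\[
u^i(a,s^{-i})\neq u^i(a',s^{-i})\qquad\text{for all } i,\ a\ne a' \text{ and pure } s^{-i}.
\]
By an \emph{equilibrium} we always mean a pure Nash equilibrium, and every equilibrium is then strict. The game is \emph{weakly acyclic} if, from every joint action, some sequence of unilateral best responses leads to an equilibrium. It is a \emph{potential game} if there is a function $\phi$ such that each unilateral deviation changes $\phi$ and the reward of the deviator by the same amount. Potential games are weakly acyclic.

\subsection{Risk dominance and potential games}
Let $E$ and $E'$ be distinct equilibria of a two-player game. They differ in both coordinates. Let $\lambda^i(E,E')\in(0,1)$ be the largest $\lambda$ for which $E^i$ is a best response to $(1-\lambda)E^{-i}+\lambda E'^{-i}$, and put $\lambda(E,E')=\min_i\lambda^i(E,E')$. We say that $E$ \emph{risk-dominates} $E'$ if
\[
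\lambda(E,E')>\lambda(E',E).
\]
This is the comparison of resistances that \citet{young} uses in $2\times2$ games. Raising both rewards at $E$ strictly increases the left side and does not increase the right side. Hence, for almost all payoffs, every two equilibria are comparable.

A non-empty set $\cC$ of equilibria is \emph{dominant} if each of its members risk-dominates each equilibrium outside it. Two equilibria cannot dominate each other, so dominant sets are nested. The smallest one is the \emph{top cycle}.

We call the pair $E,E'$ \emph{closed} if, for each $i$, all best responses to mixtures of $E^{-i}$ and $E'^{-i}$ belong to $\{E^i,E'^i\}$. This is a pairwise form of the bandwagon property of \citet{kr}, and it always holds in $2\times2$ games. For a closed pair $\lambda^i(E',E)=1-\lambda^i(E,E')$, so $E$ risk-dominates $E'$ exactly when
\begin{equation}
\lambda^1(E,E')+\lambda^2(E,E')>1,
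\label{eq:hs}
\end{equation}
which is the criterion of \citet{hs}. For a closed pair in a potential game, solving the two indifference equations gives
\begin{equation}
\lambda^1(E,E')+\lambda^2(E,E')-1=\frac{\phi(E)-\phi(E')}{\phi(E)+\phi(E')-\phi(E^1,E'^2)-\phi(E'^1,E^2)},
\label{eq:pot}
\end{equation}
and the denominator is positive.

\subsection{The state space model and the extended Kalman filter}
In the model of \citet{sl} an opponent has a vector of propensities $Q_t$ that follows a Gaussian random walk. He is assumed to play action $a$ with probability
\[
h(Q_t)[a]=\frac{\exp Q_t[a]}{\sum_{a'}\exp Q_t[a']}.
\]
We absorb the temperature in the scale of $Q_t$. The EKF keeps a mean $m$ and a covariance. Write $\sigma=h(m)$, and let $e_a$ be the unit vector of action $a$. After observing $a$, the EKF adds $PH^{T}Z^{-1}(e_a-\sigma)$ to its mean. Here $P$ is the updated covariance, $H=\operatorname{diag}(\sigma)-\sigma\sigma^T$ is the Jacobian of $h$, and $Z$ is the covariance of the observation error.

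\section{Fictitious play and the perturbed Kalman filter}
\label{algorithm}
\citet{s13} takes $Z$ to be a randomly perturbed multiple of the identity. We use instead the covariance of a draw from $\sigma$, which is $Z=H$, inverted on the vectors with zero sum. The correction then becomes $P(e_a-\sigma)$. We freeze $P$ at $\gamma I$, and we perturb the mean by a sampled step of the random walk. Table \ref{tab:alg} gives the resulting algorithm, which we call perturbed Kalman filter (PKF) fictitious play. All our results concern this algorithm. We make no claim about the original covariance recursion.

\begin{table}[ht]
\centering
\begin{tabular}{p{11.5cm}}
\hline\hline
At iteration $t$, Player $i$ holds a vector $m_t^{ij}\in\mathbb{R}^{S^j}$ for each opponent $j$.
\begin{enumerate}
\item He forms the beliefs $\sigma_t^{ij}=h(m_t^{ij})$.
\item He plays a best response $s_t^i$ to their product, breaking ties by a fixed order.
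\item He observes $s_t^j$ and sets
\[
m_{t+1}^{ij}=m_t^{ij}+\gamma\,(e_{s_t^j}-\sigma_t^{ij})+\xi_t^{ij},
\]
where all the $\xi_t^{ij}$ are independent with law $N(0,\chi^2I)$.
\end{enumerate}\\
\hline\hline
\end{tabular}
\caption{PKF fictitious play with gain $\gamma>0$ and noise level $\chi>0$}
\label{tab:alg}
\end{table}

Beliefs do not change if we subtract from each $m^{ij}$ the average of its entries. The \emph{state} $z$ is the collection of these centred vectors. It is a Markov chain in a Euclidean space, with bounded drift and $N(0,\chi^2I)$ noise. For any chain we write $Lf(z)=\Ex_z f(z_1)-f(z)$.

We have $\langle m,e_a-\sigma\rangle=\log\sigma[a]-\sum_{a'}\sigma[a']\log\sigma[a']\le\log|S^j|$. Therefore $L|z|^{2p}\le O(1+|z|^{2p-2})$ for each integer $p\ge1$, and by induction $\Ex|z_t|^{2p}=O(t^p)$. The Borel--Cantelli lemma gives
\begin{equation}
|z_t|\le t^{1/2+o(1)}\qquad\text{almost surely.}
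\label{eq:growth}
\end{equation}

\section{Theoretical Results}
\label{theory}
The initial state is arbitrary. The letters $c,C$ denote positive constants that depend only on the game and $\gamma$. The constants $c_*,C_*$, and those implied by $O$, $o$, $\lesssim$ and $\asymp$, may also depend on $\chi$ and on other parameters that have been fixed. In almost sure bounds the implied constant may be random.

A \emph{difference} is a linear form $m^{ij}[a]-m^{ij}[a']$ with $a\ne a'$. A \emph{$q$-flat} is the common zero set of $q$ linearly independent differences, and $R_q(z)$ is the distance from $z$ to the nearest $q$-flat. The \emph{gaps} of an equilibrium $E$ are the differences $m^{ij}[E^j]-m^{ij}[a]$, and its \emph{cone} is the set where they are all non-negative. Let $d_E$ be the largest negative part of a gap of $E$, and put
\begin{gather*}
\eps_E=\sum_{i\ne j}(1-\sigma^{ij}[E^j]),\qquad \psi_E=-\sum_{i\ne j}\log\sigma^{ij}[E^j],\\
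J_E=\sum_{i\ne j}(1-\sigma^{ij}[E^j])\one\{s^j\ne E^j\},\qquad \eps=\min_E\eps_E,\qquad D=\min_E d_E .
\end{gather*}
Then $d_E\le\psi_E\le C(1+d_E)$. Fix $\eps_*\in(0,\frac12)$ such that a player whose beliefs put total weight less than $\eps_*$ outside an equilibrium plays his part of it. Thus $E$ is played when $\eps_E<\eps_*$, and the drift of $z$ always has norm at most $C\eps$.

For $b\ge1$ let $k_b(x)=x$ if $x\le0$ and $k_b(x)=b(1-e^{-x/b})$ if $x\ge0$. Let $\Phi_{E,b}$ be the sum of $k_b$ over the gaps of $E$. A function of $z$ is \emph{symmetric} if it is unchanged when the entries of any one filter are permuted.

\begin{prop}
\label{p1}
Let $E$ be an equilibrium, $\chi\le1$ and $b\ge1$.
\begin{enumerate}
\item[(a)] $L\psi_E\le-c\eps_E^2+2\chi^2\eps_E+CJ_E$.
\item[(b)] $L\Phi_{E,b}\ge c\eps_E-C\eps_E^2-C\chi^2/b-Ce^{-b}$.
\item[(c)] If $f$ is symmetric and its derivatives of order $l=1,2,3$ are bounded by $Cb^{-l}$, then $|Lf-\frac{\chi^2}{2}\Delta f|\le C(\eps^2/b+\sqrt{\eps}/b^2+1/b^3)$.
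\item[(d)] Let $\tau\le n$ be a stopping time and $M=\chi\sqrt n+\Ex\sum_{t<\tau}\eps(z_t)$. Then $\Ex\max_{t\le\tau}|z_t-z_0|\le CM$. The expected number of $t<\tau$ at which some difference has absolute value at most $b$ is at most $CbM/\chi^2$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{a1}.
\end{proof}

\subsection{Games with two players and two actions}
Put $g(x)=1/(1+e^x)$. If a filter has two actions and always observes the first, its gap follows the chain
\begin{equation}
x'=x+2\gamma g(x)+\zeta,\qquad\zeta\sim N(0,2\chi^2).
\label{eq:line}
\end{equation}
We write $L_0$ for the operator $L$ of this chain. A \emph{response function} is a function $w:\mathbb{R}\to\{0,1,2\}$ that has finitely many jumps and vanishes near $+\infty$.

\begin{prop}
\label{p2}
For all $\gamma,\chi>0$ the chain (\ref{eq:line}) is recurrent. It has an invariant measure $\pi$ that charges every interval and satisfies $\pi(g)<\infty$. Put $\rho(w)=\pi(w)/\pi(2g)$ and $\rho_\lambda=\rho(2\cdot\one\{g>\lambda\})$.
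\begin{enumerate}
\item[(a)] For every response function $w$ there is a function $\omega$ such that $L_0\omega=\gamma(w-2\rho(w)g)$ and $|\omega(x)|\lesssim1+x_-$. Moreover $\omega(x+v)-\omega(x)\to0$ as $x\to\infty$, uniformly for bounded $v$.
\item[(b)] $\rho_\lambda$ is strictly decreasing in $\lambda\in(0,1)$. For fixed $\gamma$ and $\lambda<\lambda'$, both $\rho_\lambda$ and $\rho_{\lambda'}/\rho_\lambda$ tend to zero as $\chi\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{a2}.
\end{proof}

Two response functions define a \emph{planar chain}
\begin{equation}
\begin{split}
X'&=X+\gamma\,(2g(X)-w_2(Y))+\zeta_1,\\
Y'&=Y+\gamma\,(2g(Y)-w_1(X))+\zeta_2,
\end{split}
\label{eq:plane}
\end{equation}
where $\zeta_1,\zeta_2$ are independent with law $N(0,2\chi^2)$. Its \emph{exponent} is
\[
\alpha=\tfrac{2}{\pi}\big(\arctan\rho(w_1)+\arctan\rho(w_2)\big)\in[0,2).
\]
The chain is \emph{bistable} if $w_1=w_2=2$ near $-\infty$. In that case the \emph{mirror chain} $(-X,-Y)$ is also a planar chain, with response functions $2-w_i(-x)$, and we denote its exponent by $\bar\alpha$.

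Put $r=\max\{1,|(X,Y)|\}$, $\cA=\{X+Y\ge0\}$ and $\cB=\{X+Y<0\}$. In agreement with the notation above, let $D=\max(X_-,Y_-)$, except that $D=\max(X_+,Y_+)$ on $\cB$ when the chain is bistable.

\begin{prop}
\label{p3}
For every planar chain there is a function $V$ such that $e^{c_*D}\le V\le C_*e^{C_*D}$, $LV\le-c_*V+C_*$, and $W=V/r^2$ has the following properties.
\begin{enumerate}
\item[(a)] For each $\beta\in(0,2)$ with $\beta\ne\alpha$ there is a function $0\le F\lesssim r^\beta$ such that
\[
\operatorname{sign}(\beta-\alpha)\,LF\ge c_*\Big(r^{\beta-2}+r^{\beta-1}\big(g(X)+g(Y)\big)\Big)\one_{\cA}-C_*W.
\]
It vanishes when $X+Y\le0$, and $F\asymp r^\beta$ at the points of $\cA$ where $r$ is large and $D\le r^{1/4}$.
\item[(b)] For each $\beta\in(\alpha,2)$ we have $\Ex\sum_{t\le n}W_t\lesssim(r_0^2+n)^{\beta/2}+W_0$.
\end{enumerate}
In the bistable case the same $W$ serves for the mirror chain.
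\end{prop}
\begin{proof}
See Appendix \ref{a3}.
\end{proof}

Part (b) says that the smaller of the two exponents limits the number of visits to the corner. Part (a) says that each quadrant's own exponent limits the time that these visits produce in it. Selection comes from the difference between the two.

\begin{theor}
\label{th1}
Consider a $2\times2$ game without ties that has a pure Nash equilibrium. For all $\gamma,\chi>0$ there is $\delta>0$ such that, almost surely, PKF fictitious play plays an equilibrium in all but $O(T^{1-\delta})$ of the first $T$ iterations. If there are two equilibria and $A$ risk-dominates $B$, then almost surely
\[
\#\{t\le T:s_t\ne A\}=O(T^{1-\delta}).
\]
\end{theor}
\begin{proof}
Let $X$ and $Y$ be the gaps of an equilibrium $A$ held by Players 1 and 2. They follow (\ref{eq:plane}), with $w_i=0$ where Player $i$ chooses $A^i$ and $w_i=2$ elsewhere. Also $\eps_A=g(X)+g(Y)$, and the chain is bistable exactly when there is a second equilibrium $B$. We will use the fact that a non-negative increasing sequence with expectation $O(T^a)$ is almost surely at most $T^{a+o(1)}$. This follows from Markov's inequality along $T=2^k$.

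Take $\beta<2$ larger than $\alpha$, and larger than $\bar\alpha$ if the chain is bistable. Summing Proposition \ref{p3}(a) and using part (b) gives $\Ex\sum_{t<T}(r^{\beta-1}\eps_A\one_\cA)_t=O(T^{\beta/2})$. By (\ref{eq:growth}),
\[
\sum_{t<T}(\eps_A\one_\cA)_t\le T^{\max(1,\beta)/2+o(1)}.
\]
Up to the factor $1/\eps_*$, this bounds the number of iterations in $\cA$ at which $A$ is not played. In the bistable case the same bound holds for $B$ on $\cB$. Otherwise $\one_\cB\lesssim W$, and part (b) bounds the time spent in $\cB$. This proves the first claim.

Now let $\lambda^i=\lambda^i(A,B)$. The exponent $\alpha$ is formed from $\rho_{\lambda^1}$ and $\rho_{\lambda^2}$, and $\bar\alpha$ from $\rho_{1-\lambda^2}$ and $\rho_{1-\lambda^1}$. By (\ref{eq:hs}) we have $\lambda^1>1-\lambda^2$ and $\lambda^2>1-\lambda^1$, so Proposition \ref{p2}(b) gives $\alpha<\bar\alpha$. Choose $\alpha<\beta'<\beta<\bar\alpha$. Apply Proposition \ref{p3}(a) to the mirror chain with $\beta$, and Proposition \ref{p3}(b) to the original chain with $\beta'$. We obtain
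\[
\Ex\sum_{t<T}(r^{\beta-2}\one_\cB)_t=O(T^{\beta'/2}).
\]
By (\ref{eq:growth}), the time spent in $\cB$ is almost surely at most $T^{1-(\beta-\beta')/2+o(1)}$.
\end{proof}

When there are two equilibria, convergence in frequency cannot be improved to absorption. If $A$ were played forever, $X$ would follow the recurrent chain (\ref{eq:line}) and Player 1 would eventually deviate.

\subsection{Convergence in weakly acyclic games}

\begin{prop}
\label{p4}
Suppose that a game without ties has an equilibrium, and that at least two players have more than one action. For every $\gamma>0$ and all sufficiently small $\chi>0$, the chain $z_t$ has no invariant probability measure.
\end{prop}
\begin{proof}
See Appendix \ref{a4}.
\end{proof}

We combine this with a study of invariant measures on the faces of the belief space, a method familiar from stochastic population models \citep{sba}.

\begin{theor}
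\label{th2}
For every weakly acyclic game without ties and every $\gamma>0$ there is $\chi_0>0$ such that, for each fixed $\chi\in(0,\chi_0]$, almost surely $\frac1T\sum_{t<T}\eps(z_t)\to0$. In particular, the fraction of iterations in which PKF fictitious play plays a pure Nash equilibrium tends to one.
\end{theor}
\begin{proof}
Given the joint action $s$, the beliefs are updated by
\[
\sigma'^{ij}[a]\propto\sigma^{ij}[a]\exp\big(\gamma(\one\{a=s^j\}-\sigma^{ij}[a])+\xi^{ij}[a]\big).
\]
This defines a weakly continuous kernel $K_s$ on the product of the closed simplices. It preserves the relative interior of each face and has a positive density there.

Apply the martingale law of large numbers to a countable dense set of continuous functions. Almost surely, every weak limit $\nu$ of the empirical measures of $(\sigma_t,s_t)$ has first marginal $\mu=\int K_s(\sigma,\cdot)\,d\nu$. On each open face, $\mu$ is therefore zero or equivalent to Lebesgue measure. A payoff difference is a polynomial that does not vanish at the vertices, so best responses are unique $\mu$-almost everywhere. The graph of the best response correspondence is closed, so $s$ is that best response $\nu$-almost surely. Hence $\mu$ is invariant for the belief chain, and so is its restriction to each open face.

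Next we show that $\sigma^{ij}[s^j]>0$ holds $\nu$-almost surely. For one filter and $b\ge1$ put
\[
U(m)=\sum_{a,a'}\big(b^2+(m[a]-m[a'])^2\big)^{1/2}.
\]
The gradient of $U$ is bounded, its Hessian is $O(1/b)$, and its partial derivatives are ordered in the same way as the entries of $m$. We have
\[
LU=\gamma\sum_a\sigma[a](\partial_{s^j}U-\partial_aU)+O(1/b).
\]
A term with $m[a]<m[s^j]$ is at most $C\sigma[a](m[s^j]-m[a])/b\le C/b$, and the other terms are non-positive. If $m[s^j]\le\max m-b$, the term of the largest entry is at most $-c$. Since $U\ge0$ and its increments have bounded variance, such iterations almost surely have upper frequency $O(1/b)$. Thus $\nu(\sigma^{ij}[s^j]<e^{-b}/|S^j|)=O(1/b)$, and we let $b\to\infty$.

Consider an open face charged by $\mu$, with supports $B^{ij}\subseteq S^j$, and the stationary chain on it. Integrable increments of a stationary sequence have mean zero. Applied to the differences, this shows that $\Pb(s^j=a)-\Ex\sigma^{ij}[a]$ is the same for all $a\in B^{ij}$. These numbers sum to zero, because $s^j\in B^{ij}$. Therefore $\Pb(s^j=a)=\Ex\sigma^{ij}[a]>0$, and $B^{ij}$ is exactly the set $B^j$ of actions that $j$ plays with positive probability.

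The stationary law charges a neighbourhood of each vertex of the face. So $B=\prod_jB^j$ is closed under best responses to its pure joint actions, and by weak acyclicity it contains an equilibrium. The stationary chain is PKF fictitious play in the game restricted to $B$. If $|B^j|>1$, then the best response of $j$ is not constant, so another player also has more than one action in $B$. This contradicts Proposition \ref{p4}, once $\chi_0$ is small enough for the finitely many restricted games. Hence $B$ is a single equilibrium. Every limit $\mu$ is thus carried by $\{\eps=0\}$, and $\eps$ is a continuous function of the beliefs.
\end{proof}

\subsection{Selection in two-player games}
Now consider two players, each with at least two actions and one with at least three. We will show that the state eventually stays far from all 3-flats. The process is then locally at most two-dimensional, and equilibria compete in pairs.

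Write $R=R(z)=R_3(z)$, and let $\Gamma(z)=\sum_\Pi\dist(z,\Pi)^{-1/2}$, where the sum is over the 3-flats. Then $\Gamma\asymp R^{-1/2}$. Fix $\kappa\in(0,\frac14)$ so small that, whenever $R>0$, any three linearly independent differences include one of absolute value greater than $10\kappa R$.

An action is \emph{retained} at $z$ if its entry is within $10\kappa R$ of the largest entry of its filter. The two filters together retain at most four actions. An equilibrium is retained if both its actions are, so at most two equilibria are retained. A state is \emph{good} if $D\le R^{1/4}$. Given $\theta>0$, the \emph{block} started from a good state $z_0=z$ ends at time
\[
\tau=n\wedge\min\{t:|z_t-z|>\kappa R\},\qquad n=\lceil(\theta R/\chi)^2\rceil .
\]
It is \emph{regular} if $|z_\tau-z|\le2\kappa R$ and $D(z_\tau)\le(R/2)^{1/4}$. A regular block ends in a good state, and $R/2\le R(z_\tau)\le2R$.

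\begin{prop}
\label{p5}
There is $\theta>0$ such that, for each sufficiently small $\chi>0$, there are $\beta,\eta,\delta\in(0,\frac12)$ with the following properties. They hold for the block started from any good state $z$ with $R$ sufficiently large.
\begin{enumerate}
\item[(a)] $\Pb(\text{regular})\ge1-1/R$ and $\Ex[\Gamma(z_\tau);\text{regular}]\le(1-\delta)\Gamma(z)$.
\item[(b)] The expected number of $t<\tau$ at which no retained equilibrium is played is $O(R)$. With probability at least $\frac34$, there are at least $n/2$ iterations $t<\tau$ at which $z_t$ is in the cone of a retained equilibrium and all differences have absolute value at least $\delta R$.
\item[(c)] Suppose that $A$ and $B$ are retained and that $A$ risk-dominates $B$. Then
\[
\Ex\,\#\{t<\tau:s_t\ne A\}\lesssim R^2\big((d_A(z)/R)^\beta+R^{-\eta}\big).
\]
If also $d_A(z)\le R^{1-\eta}$, then $\Pb\big(d_A(z_\tau)>(R/2)^{1-\eta}\big)\le R^{-\delta}$.
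\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{a5}.
\end{proof}

\begin{theor}
\label{th3}
For every two-player weakly acyclic game without ties and every $\gamma>0$ there is $\chi_0>0$ with the following property. Let $\cC$ be the top cycle and fix $\chi\in(0,\chi_0]$. Then there is $\delta_0>0$ such that PKF fictitious play almost surely satisfies
\[
\#\{t\le T:s_t\notin\cC\}=O(T^{1-\delta_0}).
\]
If every two equilibria are comparable by risk dominance, then also, almost surely,
\[
\limsup_{T\to\infty}\tfrac1T\#\{t\le T:s_t=E\}=1\qquad\text{for every }E\in\cC .
\]
\end{theor}
\begin{proof}
The result is trivial if a player has a single action, and Theorem \ref{th1} covers $2\times2$ games. So we may use Proposition \ref{p5}. We repeatedly apply the following consequence of L\'evy's zero--one law. If at infinitely many iterations the conditional probability of a later event of a given kind is at least some $p>0$, then almost surely such events occur infinitely often.

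\emph{Step 1: there is an infinite run of regular blocks.} Let $\underline R\ge1$ be a level above which Proposition \ref{p5} applies. From a good state with $R\ge\overline R>\underline R$, run consecutive blocks until one is irregular or ends with $R<\underline R$. Let $T_0<T_1<\cdots$ be their endpoints, and put $R^{(j)}=R(z_{T_j})$. Let $\Gamma_j=\Gamma(z_{T_j})$ if the first $j$ blocks are performed and are regular, and $\Gamma_j=0$ otherwise.

By Proposition \ref{p5}(a), $(1-\delta)^{-j}\Gamma_j$ is a non-negative supermartingale. The run falls below $\underline R$ with probability $O((\underline R/\overline R)^{1/2})$, by the maximal inequality. It meets an irregular block with probability at most $\sum_j\Ex\Gamma_j=O(\overline R^{-1/2})$. So for large $\overline R$ the run is infinite with probability at least $\frac12$.

By Theorem \ref{th2} the state lies in the cone of an equilibrium infinitely often. Let $z$ be such a state and let $q$ be the dimension of the state space. The vectors $v$ in the same cone with $|v|\le K$ have volume of order $K^q$. Those with $R(z+v)<\overline R$ have volume $O(K^{q-3})$, uniformly in $z$. Fixing a large $K$, we see that the next state is good and has $R\ge\overline R$ with probability bounded below. We can therefore start a new run after each failure, and almost surely some run is infinite.

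The supermartingale is almost surely bounded, so on the infinite run $R^{(j)}$ grows at least geometrically. Also $\Ex[\Gamma_j/\Gamma_i;\Gamma_j>0]\le(1-\delta)^{j-i}$ for $i\le j$, and Fatou's lemma gives $\liminf_j\sum_{i\le j}(R^{(i)}/R^{(j)})^{1/2}<\infty$. Block $i$ lasts $O((R^{(i)})^2)$ iterations and moves the state by at most $R^{(i)}$. With $N_t=|z_t|+\sqrt t$ we conclude that
\begin{equation}
\liminf_j N_{T_j}/R^{(j)}<\infty .
\label{eq:macro}
\end{equation}

\emph{Step 2: some equilibrium recurs.} Call iteration $t$ \emph{$(E,a)$-central} if $z_t$ is in the cone of $E$ and every difference has absolute value at least $aN_t$. Say that $E$ \emph{recurs} if, for some rational $a>0$, infinitely many iterations are $(E,a)$-central. By Proposition \ref{p5}(b), a block that starts with $N_t\le KR$ contains a central iteration with probability at least $\frac34$, with $a$ depending only on $K$ and the fixed parameters. By (\ref{eq:macro}), almost surely some equilibrium recurs.

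From an $(E,a)$-central iteration the process can be steered. Put $N=N_t$. While all gaps of $E$ are at least a fixed positive multiple of $N$, the drift is exponentially small in $N$. Fix $M\ge1$ and a point $v$ in the interior of the cone. By the support theorem for Brownian motion, with probability bounded below for large $N$, the process follows the segment from $z_t$ to $Nv$ during the next $\lceil MN^2\rceil$ iterations, to within any prescribed multiple of $N$. The bound is uniform, because $z_t/N$ lies in a compact subset of the open cone.

It follows that, if $E$ recurs, then for every $M$ there are infinitely many $t$ after which the state stays in the cone of $E$, and $E$ is played, for $MN_t^2\ge Mt$ iterations. So $E$ has upper frequency one. The block containing iteration $t$ has length $O(N_t^2)$, so in addition infinitely many blocks start in the cone of $E$.

\emph{Step 3: if $B$ recurs and $A$ risk-dominates $B$, then $A$ recurs.} Choose a state $v$ at which the actions of $A$ and $B$ are tied for the largest entry in both filters, and no other entries are tied. Then $R(v)>0$. Fix a small $a'>0$. From a $(B,a)$-central iteration, with probability bounded below, we steer the process to a point $z'$ in the cone of $B$ with $|z'-Nv|\le a'N$.

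The state $z'$ is good, it retains $A$ and $B$, and $R(z')\asymp N$ and $d_A(z')\lesssim a'N$ with constants independent of $a'$. Consider the block started at $z'$. For small $a'$ and large $N$, Proposition \ref{p5}(c) shows that with probability at least $\frac34$ it has fewer than $n/2$ iterations with $s_t\ne A$. So, with probability at least $\frac12$, $A$ is played at one of the iterations provided by Proposition \ref{p5}(b). That iteration is in the cone of $A$, and it is $(A,a'')$-central for a fixed $a''>0$. Hence $A$ recurs.

By Steps 2 and 3, some member of $\cC$ recurs. If every two equilibria are comparable, then the equilibria that recur form a dominant set, which must contain $\cC$. With Step 2 this proves the second claim of the theorem.

\emph{Step 4: the process stays with $\cC$.} Call a block \emph{settled} if it starts with $d_A\le R^{1-\eta}$ for some $A\in\cC$. Infinitely many blocks are settled, by Steps 2 and 3. A settled block retains $A$. Either all its retained equilibria are in $\cC$, or the other one is outside $\cC$ and is dominated by $A$. We apply parts (a) and (b) of Proposition \ref{p5} in the first case, and parts (a) and (c) in the second. By Markov's inequality there is $a>0$ such that, except with conditional probability $O(R^{-a})$, the next block is settled and the present one has at most $R^{2-a}$ iterations with $s_t\notin\cC$.

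Since $\sum_j(R^{(j)})^{-a}<\infty$, the conditional Borel--Cantelli lemma shows that there are finitely many exceptions. So all late blocks are settled and satisfy this bound. If $T_j\le T$, then $R^{(j)}\le|z_{T_j}|\le T^{1/2+o(1)}$ by (\ref{eq:growth}), and $j=O(\log T)$ by geometric growth. The number of $t\le T$ with $s_t\notin\cC$ is therefore at most $T^{1-a/2+o(1)}$.
\end{proof}

\begin{cor}
\label{cor}
Consider a two-player potential game without ties whose potential has a unique maximiser $E^*$. Suppose that $E^*$ forms a closed pair with every other equilibrium. For every $\gamma>0$ and every sufficiently small fixed $\chi>0$ there is $\delta>0$ such that, almost surely, PKF fictitious play plays $E^*$ in all but $O(T^{1-\delta})$ of the first $T$ iterations.
\end{cor}
\begin{proof}
By (\ref{eq:hs}) and (\ref{eq:pot}) the top cycle is $\{E^*\}$.
\end{proof}

\section{Examples in strategic form games}
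\label{examples}
In this section $\chi$ is fixed and sufficiently small for the game in question.

Suppose first that two agents must agree on one of $k$ plans. Their common reward is $v_a$ if both choose plan $a$, where $v_1>\dots>v_k>0$. The rewards for disagreeing are distinct and lie in $[0,v_k/2)$. The equilibria are the $k$ agreements, and classic fictitious play stays at any of them if its initial beliefs are close enough. Every pair of equilibria is closed. By Corollary \ref{cor}, PKF fictitious play uses the best plan with limiting frequency one, whatever its initial propensities.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
 &1&2&3\\\hline
1&4&1&0\\\hline
2&0&4&1\\\hline
3&1&0&4\\\hline
\end{tabular}
\qquad\qquad
\begin{tabular}{|c|c|c|c|}\hline
 &1&2&3\\\hline
1&10&0&9\\\hline
2&0&9&4\\\hline
3&9&4&1\\\hline
\end{tabular}
\caption{Rewards of the row player in two symmetric games}
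\label{tab:games}
\end{table}

The left game of Table \ref{tab:games} has three equilibria $E_a=(a,a)$. With indices modulo 3, we have $\lambda(E_a,E_{a+1})=\frac47$ and $\lambda(E_{a+1},E_a)=\frac37$. The top cycle contains all three. The players coordinate with limiting frequency one, but each equilibrium has upper frequency one and lower frequency zero.

The right game has identical interests and two equilibria, $E_1$ and $E_2$. Action 3 is a best response to some of their mixtures, and $\lambda(E_1,E_2)=\frac15<\frac5{14}=\lambda(E_2,E_1)$. Theorem \ref{th3} selects $E_2$, although $E_1$ is optimal. So the closedness assumption of Corollary \ref{cor} cannot be dropped.

\section{Conclusion}
\label{conclusion}
A perturbation inside the filter was introduced by \citet{s13} to break symmetries. We have shown that, in a constant-gain filter, such a perturbation also selects among equilibria, exactly and at a fixed noise level. In $2\times2$ coordination games without ties the algorithm selects the risk-dominant equilibrium, when there is one, for all parameter values. For small noise it plays pure equilibria with limiting frequency one in every weakly acyclic game without ties, and with two players it selects the top cycle of risk dominance.

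The results are asymptotic, and the exponents $\delta$ may be small. We have not determined which equilibria are selected with three or more players. It is also open whether the sampling error of the particle filter of \citet{sl} has the same effect as our Gaussian perturbation.

\appendix

\section{Proof of Proposition \ref{p1}}
\label{a1}
Consider a filter about Player $j$. Put $p=1-\sigma[E^j]$, and let $X_a=m[E^j]-m[a]$ be one of its gaps. The noise in $X_a$ has variance $2\chi^2$. Its drift is $\gamma(p+\sigma[a])$ if $E^j$ is observed, and is at least $-2\gamma$ otherwise.

(a) The filter contributes $\log(1+o)$ to $\psi_E$, where $o=\sum_ae^{-X_a}=p/(1-p)$. If $E^j$ is observed, then $\Ex o'\le oe^{\chi^2-\gamma p}$. By Jensen's inequality, the expected change of the contribution is at most
\[
\log\big(1+p(e^{\chi^2-\gamma p}-1)\big)\le p(e^{\chi^2-\gamma p}-1)\le2\chi^2p-cp^2 .
\]
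If another action is observed, the same argument gives the bound $p(e^{\chi^2+2\gamma}-1)\le Cp$. We sum over the filters.

(b) We have $k_b''\ge-1/b$, so the noise lowers the expectation of $k_b(X_a)$ by at most $\chi^2/b$. If $E$ is not played, then $\eps_E\ge\eps_*$, and the claim follows because $k_b$ is 1-Lipschitz. Suppose that $E$ is played. The function $k_b$ is increasing, with $k_b'\ge1/e$ on $(-\infty,b]$. So the drift raises $k_b(X_a)$ by at least $c\sigma[a]$ when $X_a\le b-2\gamma$. In the remaining case the drift does not lower it, and $\sigma[a]\le e^{2\gamma-b}$. The sum of $\sigma[a]$ over all gaps is $\eps_E$.

(c) Let $v$ be the drift, so that $|v|\le C\eps$. By Taylor's formula,
\[
\big|Lf-\tfrac{\chi^2}{2}\Delta f-\langle\nabla f,v\rangle\big|\le C(\eps^2/b^2+1/b^3).
\]
If $\eps\ge\eps_*$, then $|\langle\nabla f,v\rangle|\le C\eps^2/b$. Otherwise the equilibrium $E$ with $\eps=\eps_E$ is played, and $v$ is the sum of the vectors $\gamma\sigma[a](e_{E^j}-e_a)$ over its gaps. By symmetry, the derivative of $f$ along $e_{E^j}-e_a$ vanishes where $X_a=0$. Its absolute value is therefore at most $C|X_a|/b^2$. Finally $0\le\sigma[a]X_a\le\sigma[a]\log(1/\sigma[a])\le C\sqrt\eps$.

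(d) The first bound follows from $|v|\le C\eps$ and Doob's inequality for the sum of the noise. For a difference $X$, put $U=(b^2+X^2)^{1/2}$. This function of $X$ is convex and 1-Lipschitz, and its second derivative is at least $c/b$ on $[-2b,2b]$. Hence $LU\ge(c\chi^2/b)\one\{|X|\le b\}-C\eps$. We sum up to $\tau$, use the first bound to control $\Ex(U_\tau-U_0)$, and add over the differences. \qed

\section{Proof of Proposition \ref{p2}}
\label{a2}
For large $|x|$ we have $L_0|x|^{1/2}\le0$. Near $-\infty$ this is due to the drift. Near $+\infty$ it is due to concavity, since the drift is exponentially small. So some compact interval $K$ is visited infinitely often from every initial point.

Let $U(x)=x_-+1-e^{-x_+}$. Then $L_0U\to-2\gamma$ as $x\to-\infty$, and $e^xL_0U\to1-e^{\chi^2}<0$ as $x\to\infty$. Enlarging $K$, we have
\begin{equation}
L_0U\le-c_*g+C_*\one_K .
\label{eq:U}
\end{equation}

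We use the splitting construction \citep{num}. On $K$ the transition law dominates $p\nu$, where $p>0$ and $\nu$ is the uniform law on $K$. So after each visit to $K$ we may draw the next state from $\nu$ with probability $p$. Let $T\ge1$ be the first time at which the state has been drawn in this way. The expected number of visits to $K$ before $T$ is $1/p$. By (\ref{eq:U}),
\begin{equation}
\Ex_x\sum_{t<T}g(x_t)\lesssim1+x_- .
\label{eq:cycle}
\end{equation}
The cycle measure $\pi(f)=\Ex_\nu\sum_{t<T}f(x_t)$ is invariant, and $\pi(g)<\infty$. It charges every interval, because the transition density is positive.

(a) Put $f=\gamma(w-2\rho(w)g)$, so that $|f|\lesssim g$ and $\pi(f)=0$. Define $\omega(x)=-\Ex_x\sum_{t<T}f(x_t)$. The growth bound is (\ref{eq:cycle}). Conditioning on the first step gives $L_0\omega=f+p\one_K\nu(\omega)$, and $\nu(\omega)=-\pi(f)=0$.

For fixed $k$ we have $\omega(x)=\Ex_x\omega(x_k)-\Ex_x\sum_{t<k}f(x_t)$. As $x\to\infty$ the last term tends to zero. Also the law of $x_k$ approaches $N(x,2k\chi^2)$ in total variation, and both laws have Gaussian tails. Since $\omega$ is bounded on $[0,\infty)$, a comparison of two shifted Gaussian densities gives
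\[
\limsup_{x\to\infty}\sup_{|v|\le M}|\omega(x+v)-\omega(x)|\lesssim M/\sqrt k .
\]
We now let $k\to\infty$.

(b) Strict monotonicity holds because $\pi$ charges every interval. Define $\ell'<\ell$ by $g(\ell)=\lambda$ and $g(\ell')=\lambda'$, and put $f(x)=(\ell-x)_+$. For every real $y$,
\[
\Ex(\ell-y-\zeta)_+\le(\ell-y)_++C\chi\,\Pb(y+\zeta<\ell).
\]
For $y\le\ell$ this holds because the probability is at least $\frac12$. For $y>\ell$ it holds because the mean excess of a centred Gaussian over a positive level is at most its standard deviation. Taking $y=x+2\gamma g(x)$, we obtain
\[
L_0f(x)\le-\min(\ell-\ell',2\gamma\lambda')\one\{x<\ell'\}+C\chi\,\Pb_x(x_1<\ell).
\]
Sum this over a cycle, whose two ends both have law $\nu$, and use Fatou's lemma and the invariance of $\pi$. The result is $\min(\ell-\ell',2\gamma\lambda')\rho_{\lambda'}\le C\chi\rho_\lambda$, which proves the claim about the ratio. Markov's inequality gives $\rho_{\lambda/2}\le2/\lambda$, so $\rho_\lambda\to0$ as well. \qed

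\section{Proof of Proposition \ref{p3}}
\label{a3}
\emph{The function $V$.} Suppose that a Lipschitz function $U$ has expected change at most $-c_*$, over a fixed number of steps, from every point of some set. The increments have Gaussian tails. So for small $a>0$ a second order expansion shows that, from this set, the expectation of $e^{aU}$ contracts by a fixed factor over those steps.

If the chain is bistable and $D$ is large, then $X$ and $Y$ have opposite signs, and both $|X|$ and $|Y|$ have drift close to $-2\gamma$. Also $D\le\min(|X|,|Y|)$ everywhere, with equality when the signs are opposite. So we can take $V=e^{aD}$, which is the same for the mirror chain.

Otherwise we may assume that $w_2\le1$ outside a bounded interval. From any state, the next value of $Y$ is outside this interval with probability bounded below. Hence $U_1=X_-$ has two-step expected change at most $-c_*$ when $X\le-K_1$, for some large $K_1$. As $Y\to-\infty$, the two-step expected change of $Y_-$ is at most $o(1)$, uniformly in $X$. It is at most $-c_*$ if $X\ge-K_1$, since then $w_1(X')=0$ with probability bounded below. Choose $\iota\in(0,1)$ small and then $K_2$ large. Then $U_2=Y_-+\iota X_-$ has two-step expected change at most $-c_*$ whenever $Y\le-K_2$.

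Put $\tilde V=e^{aU_1}+e^{aU_2}$. Where the first term does not contract, its two-step expectation is bounded. Where the second does not contract, its two-step expectation is $O(e^{\iota aU_1})$, which is negligible compared with $e^{aU_1}$ for large $U_1$. So $\Ex\tilde V_2\le(1-c_*)\tilde V_0+C_*$. The function $V=2\tilde V+L\tilde V$ is comparable with $\tilde V$, and $LV=\Ex\tilde V_2-\tilde V_0$. It therefore has the required properties.

In both cases a displacement $v$ multiplies $V$ by at most $C_*e^{C_*|v|}$. The factor $r^{-2}$ thus changes the contraction only by $o(1)$ as $r\to\infty$, and
\begin{equation}
LW\le-c_*W+C_*r^{-2}.
\label{eq:W}
\end{equation}

\emph{Part (a).} Put $\varsigma=\operatorname{sign}(\beta-\alpha)$ and $\rho_i=\rho(w_i)$. Choose $\varphi_1,\varphi_2\in(-\frac\pi2,\frac\pi2)$ with sum $\beta\pi/2$, such that both numbers $\varphi_i-\arctan\rho_i$ have sign $\varsigma$. In polar coordinates $(r,\vartheta)$ let
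\[
f=r^\beta\cos(b\vartheta-\varphi_2).
\]
For $b=\beta$ the cosine is positive on $[0,\frac\pi2]$. On the positive $X$ axis, the derivative of $f$ along $(-\rho_2,1)$ is $\beta(\tan\varphi_2-\rho_2)f/r$. On the positive $Y$ axis, the derivative along $(1,-\rho_1)$ is $\beta(\tan\varphi_1-\rho_1)f/r$. Both have sign $\varsigma$. We move $b$ slightly, so that these strict signs persist and $\beta-b$ has sign $\varsigma$. In a sector slightly larger than the quadrant we then have $f\asymp r^\beta$ and
\[
\varsigma\Delta f=|\beta^2-b^2|f/r^2\asymp r^{\beta-2}.
\]

Let $\omega_i$ be the function of Proposition \ref{p2}(a) for $w_i$. Define
\[
\tilde X=X+\omega_2(Y),\qquad\tilde Y=Y+\omega_1(X).
\]
For a large constant $r_*$, put $F=f(\tilde X,\tilde Y)$ at the points of $\cA$ with $r\ge r_*$ and $D\le r^{1/4}$. Put $F=0$ elsewhere. The corrections are $O(r^{1/4})$ on this region, so $F$ has the stated size and support.

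The term $C_*W$ covers three kinds of point. These are the points with bounded $r$, those with $D\ge\frac12r^{1/4}$, where $W$ exceeds every power of $r$, and the remaining points of $\cB$, where $LF$ is smaller than every power of $1/r$. By symmetry it remains to consider points of $\cA$ with $r$ large, $D<\frac12r^{1/4}$ and $Y\ge X$. There $Y\ge r/2$ and $w_2(Y)=0$. Jumps longer than $\frac14r^{1/4}$ contribute less than every power of $1/r$, so we may use Taylor's formula for $f$.

At such a point $X$ follows (\ref{eq:line}). The mean increment of $\tilde Y$ is therefore
\[
\gamma(2g(Y)-w_1(X))+\gamma(w_1(X)-2\rho_1g(X))=-2\gamma\rho_1g(X)+O(e^{-r/2}).
\]
If $w_1(X)=0$, then $Y$ also follows (\ref{eq:line}), and the mean increment of $\omega_2(Y)$ is $O(e^{-r/2})$. If $w_1(X)\ne0$, this mean is $o(1)$ by Proposition \ref{p2}(a), while $g(X)$ is bounded below. In both cases the mean increment of $(\tilde X,\tilde Y)$ is
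\[
2\gamma g(X)\big((1,-\rho_1)+o(1)\big)+O(e^{-r/2}).
\]
Fix a small $a>0$. For $X\le ar$, the first order term of $\varsigma LF$ is at least $c_*r^{\beta-1}g(X)$, up to an exponentially small error. For $X>ar$, both this term and $r^{\beta-1}g(X)$ are exponentially small in $r$.

If $X>K$ with $K$ large, Proposition \ref{p2}(a) shows that the increment of $(\tilde X,\tilde Y)$ is close to $(\zeta_1,\zeta_2)$ in $L^2$ and has bounded moments. The higher order terms of $\varsigma LF$ then add up to at least $\frac12\chi^2|\Delta f|\ge c_*r^{\beta-2}$. If $X\le K$, they are $O(r^{\beta-2}(1+D)^2)=O(r^{\beta-3/2})$. For large $r$ this is dominated by the first order term, which is at least $c_*r^{\beta-1}g(K)$. Since $g(Y)\le g(X)$, part (a) follows.

\emph{Part (b).} In the bistable case we may decrease $\beta$ so that $\beta\ne\bar\alpha$. Let $\bar F$ be the function of part (a) for the mirror chain, and put
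\[
G=F+\operatorname{sign}(\beta-\bar\alpha)\bar F-KW .
\]
If the chain is not bistable we omit $\bar F$, and note that $r^{\beta-2}\lesssim W$ on $\cB$. For large $K$, part (a) and (\ref{eq:W}) give $LG\ge W+c_*r^{\beta-2}-C_*r^{-2}$. So there is a disc $\Omega$ such that
\begin{equation}
LG\ge W-C_*\one_\Omega .
\label{eq:G}
\end{equation}
Put $G^*=(G-\sup_\Omega G)_+$. Outside $\Omega$ we have $LG^*\ge0$, by Jensen's inequality. On $\Omega$ we have $G^*=0$ and $LG^*\ge c_*$, because $G\to\infty$ in the positive quadrant and the noise has a positive density. Hence
\[
\Ex\,\#\{t\le n:(X_t,Y_t)\in\Omega\}\lesssim\Ex G^*_{n+1}\lesssim\Ex r_{n+1}^\beta .
\]
The function $x(2g(x)-w)$ is bounded above for $0\le w\le2$, so $\Ex r_{n+1}^2\lesssim r_0^2+n$. Summing (\ref{eq:G}), and using $G\lesssim r^\beta$ and $-G_0\lesssim r_0^\beta+W_0$, gives (b). \qed

\section{Proof of Proposition \ref{p4}}
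\label{a4}
Fix an equilibrium $E$. Call $z$ \emph{$a$-deep} if it lies in the cone of $E$ and all differences have absolute value at least $a|z|$. We will find $a>0$ such that the following claim holds for small $\chi$. From an $a$-deep state of sufficiently large norm $N$, with probability at least $\frac12$, the chain reaches an $a$-deep state of norm at least $4N$ before it enters the unit ball.

This claim implies the proposition. The norm $4^kN$ is reached before the unit ball with probability at least $2^{-k}$. From there the expected time to reach the ball is at least $c_*4^k$, because the mean step length is bounded. So the expected hitting time of the ball is infinite from every deep state of large norm. From any state of the ball, such states are reached in one step with positive probability. An invariant probability measure would charge the ball, and by Kac's formula the return time to the ball would be integrable. This is a contradiction.

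To prove the claim, take $\Lambda\ge1$ and $0<a'<a/2$, to be chosen below. Put $n=\lceil(\Lambda N/\chi)^2\rceil$ and $b=a'N$. Fix $\kappa'\in(0,1)$, depending only on the action sets, such that two gaps in $[-\kappa'b,\kappa'b]$ force $R_2\le b$. Let
\[
\tau=n\wedge\min\{t:R_2(z_t)\le b\ \text{ or }\ d_E(z_t)\ge\kappa'b\}.
\]
There is a 2-flat by hypothesis, so $|z_t|>b$ for $t<\tau$.

Before $\tau$, at most one gap is below $\kappa'b$. A player who deviates from $E$ must hold that gap. All the gaps in filters about him are held by other players, so they are at least $\kappa'b$. Thus $J_E\le Ce^{-\kappa'b}$.

Put $M_l=\Ex\sum_{t<\tau}\eps_E(z_t)^l$. We apply Proposition \ref{p1}(a), and Proposition \ref{p1}(b) with parameter $\Lambda N$. As $N\to\infty$,
\[
\Ex\psi_E(z_\tau)+cM_2\le2\chi^2M_1+o(1),\qquad cM_1\le CM_2+C\Lambda N .
\]
For small $\chi$ it follows that $M_1\le C\Lambda N$ and $\Ex\psi_E(z_\tau)+M_2\le C\chi^2\Lambda N$. Since $d_E\le\psi_E$,
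\begin{equation}
\Pb(d_E(z_\tau)\ge\kappa'b)\le C\chi^2\Lambda/a' .
\label{eq:exit1}
\end{equation}

Let $k$ be smooth and non-increasing on $[0,\infty)$, constant near $0$, and equal to $-\log$ on $[\frac12,\infty)$. Summing over the 2-flats, define
\[
f(z)=\sum_\Pi\Big(k\big(\dist(z,\Pi)/b\big)+\log(\Lambda/a')\Big).
\]
This function is symmetric, and it is harmonic where $R_2>b$. Each term is at least $-|z|/(\Lambda N)$, and a term with $\dist(z,\Pi)\le b$ is at least $\log(\Lambda/a')$. At the initial state each term is at most $\log(2\Lambda/a)$. We apply Proposition \ref{p1}(c), using $\Ex\sum_{t<\tau}\sqrt{\eps(z_t)}\le\sqrt{nM_1}=o(N^2)$. Proposition \ref{p1}(d) gives $\Ex|z_\tau|\le C\Lambda N$. Therefore
\begin{equation}
\log(\Lambda/a')\,\Pb(R_2(z_\tau)\le b)\le C\log(2\Lambda/a)+C+C\chi^2\Lambda/a'+o(1).
\label{eq:exit2}
\end{equation}

Proposition \ref{p1}(d) also provides constants $a_1\in(0,1)$ and $K\ge1$, depending only on the game and $\gamma$, such that the following event has probability at least $\frac34$. We have $\max_{t\le\tau}|z_t|\le K\Lambda N$, and fewer than $n$ iterations $t<\tau$ have a difference of absolute value at most $a_1\Lambda N$.

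Set $a=a_1/K$ and $\Lambda=6/a_1$. Choose $a'$ small, then $\chi$ small, and then $N$ large, so that (\ref{eq:exit1}) and (\ref{eq:exit2}) give $\Pb(\tau<n)\le\frac14$. With probability at least $\frac12$ there is then $t<\tau$ at which $|z_t|\le K\Lambda N$ and all differences exceed $6N$ in absolute value. The gaps are greater than $-\kappa'b$, so they are positive. This state is $a$-deep, and its norm is at least $6N/\sqrt2>4N$. \qed

\section{Proof of Proposition \ref{p5}}
\label{a5}
All asymptotic statements refer to $R\to\infty$ and are uniform over good states.

\emph{The reduced process.} Replace $h$ by the softmax over the actions retained at $z$, both in the beliefs and in the update. Let the first joint action be that of the original process. Within distance $2\kappa R$ of $z$, the beliefs change by $O(e^{-\kappa R})$. The two processes then choose the same actions, unless some payoff difference at the reduced beliefs is $O(e^{-\kappa R})$.

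At each $t\ge1$ this exception has probability $O(e^{-\kappa R})$. Indeed, it implies $|\sum_au_ae^{m[a]}|\le Ce^{-\kappa R}\max_ae^{m[a]}$, where $a$ ranges over the retained actions and the payoff differences $u_a$ are all non-zero. Given the other entries, this confines the maximal entry to an interval of length $O(e^{-\kappa R})$, and the uncentred entries receive independent Gaussian noise.

When the actions agree, the two Gaussian transition laws are $O(e^{-\kappa R})$ apart in total variation. So the processes can be coupled to agree until $\tau$, except with probability $O(R^2e^{-\kappa R})$. This error is negligible in all the probabilities and sums below.

For the reduced process we define gaps, $\eps_E$, $\psi_E$, $\Phi_{E,b}$, $\eps$ and $D$ using only retained actions and equilibria. Within distance $2\kappa R$ of $z$ this does not change $D$, and the original $\eps$ exceeds the reduced one by at most $O(e^{-\kappa R})$. The proofs of Proposition \ref{p1}(a) and (b) apply unchanged. Since $z$ is good, some equilibrium $E$ is retained. There are two cases.

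\emph{Case 1: one filter retains a single action.} Its holder always plays his part of $E$, so $J_E=0$. No other equilibrium is retained. For small $\chi$, Proposition \ref{p1}(a) gives $L\psi_E\le-c$ when $\psi_E\ge\log2$. As in Appendix \ref{a3}, for small $a$ the function $V=e^{a\psi_E}$ satisfies the bounds stated for $V$ in Proposition \ref{p3}.

\emph{Case 2: each filter retains two actions.} The two gaps of $E$ form a planar chain with $r_0\lesssim R$. Here $w_i$ is 0 if Player $i$ plays $E^i$, 2 if he plays his other retained action, and 1 otherwise. The chain is bistable exactly when a second equilibrium is retained. We have $w_i\le2\cdot\one\{g\ge\eps_*\}$, and the same holds for the mirror chain. By Proposition \ref{p2}(b), the exponents are below $\frac12$ for small $\chi$. Only finitely many planar chains arise from a given game.

\emph{Regularity.} Put $n_0=\lceil\sqrt R\rceil$. In both cases $\Ex V_1\le\exp O(R^{1/4})$, so $\Ex V_t=O(1)$ for $t\ge n_0$. With probability $1-o(1/R)$, all steps up to time $n$ have length at most $\log R$, and
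\begin{equation}
D_t\le\log^2R\qquad(n_0\le t\le n).
\label{eq:D}
\end{equation}
On this event $\tau>n_0$ and the block is regular. In Case 2, Proposition \ref{p3}(b), started at time $n_0$, also gives
\begin{equation}
\Ex\sum_{n_0\le t\le n}W_t\lesssim R^{\beta'}\qquad\text{for each }\beta'\in(\alpha,2).
\label{eq:corner}
\end{equation}

\emph{The size of the accumulated drift.} For $n_0\le k\le n$ put $M_l(k)=\Ex\sum_{t<k}\eps_t^l$ and $b=\chi\sqrt k+\sqrt R$. We claim that
\begin{equation}
\begin{split}
cM_2(k)&\le2\chi^2M_1(k)+O(\sqrt R),\\
cM_1(k)&\le CM_2(k)+C\chi\sqrt k+O(\sqrt R).
\end{split}
\label{eq:two}
\end{equation}
The iterations before $n_0$ contribute $O(\sqrt R)$. In Case 1 we sum Proposition \ref{p1}(a) and (b) from $n_0$ to $k$. The end terms are controlled by $0\le\psi_E\le C(1+D)$, $-CD\le\Phi_{E,b}\le Cb$ and $\Ex D_{n_0}=O(1)$.

In Case 2 we do the same with $\psi_E\one_\cA$ and $\Phi_{E,b}\one_\cA$. In the bistable case we add the corresponding functions of the second equilibrium on $\cB$. On each of these half-planes, $\eps$ and $D$ are those of its equilibrium. There are three sources of error, and each is $O(W)$.
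\begin{itemize}
\item If $|f|\le Cr$, then $L(f\one_\cA)=\one_\cA Lf+O(W)$, and likewise for $\cB$. Indeed, if $D\le r/10$, crossing the line $X+Y=0$ requires a jump of length at least $r/2$ when $r$ is large. Otherwise $W$ is exponentially large in $r$.
\item On $\cA$ we have $J_E\lesssim r^{-2}\le W$. If $w_2(Y)\ne0$, then $Y$ is bounded above, so $r\lesssim1+X_+$ and $g(X)\lesssim r^{-2}$. The other term of $J_E$, and the second equilibrium on $\cB$, are treated in the same way.
\item If the chain is not bistable, then $\eps\lesssim W$ on $\cB$.
\end{itemize}
By (\ref{eq:corner}) with $\beta'=\frac12$, these errors add up to $O(\sqrt R)$. This proves (\ref{eq:two}). Its constants $c,C$ do not depend on $\chi$, so for small $\chi$
\begin{equation}
M_1(k)\le C\chi\sqrt k+O(\sqrt R),\qquad M_2(k)\le C\chi^3\sqrt k+O(\sqrt R).
\label{eq:M}
\end{equation}
By the coupling, the same bounds hold for the original process stopped at $\tau$.

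\emph{Part (b).} The first statement follows from $M_1(n)=O(R)$. Proposition \ref{p1}(d), applied to $\tau\wedge k$, gives
\begin{equation}
\Pb(\tau<k)\le C\chi\sqrt k/R+O(R^{-1/2}).
\label{eq:early}
\end{equation}
Fix $\theta$, independently of $\chi$, so that $\Pb(\tau<n)\le\frac1{10}$ for large $R$. By Proposition \ref{p1}(d), the expected number of $t<\tau$ with a difference of absolute value at most $\delta R$ is at most $C\delta n/\theta$. For small $\delta$, this number exceeds $n/4$ with probability at most $\frac1{10}$. On the event (\ref{eq:D}), every other iteration with $n_0\le t<\tau$ lies in the cone of a retained equilibrium. This proves (b).

\emph{Part (a).} We have already bounded the probability of an irregular block. Let $k_0\ge0$ be smooth on $[0,\infty)$, constant near $0$, and equal to $x^{-1/2}$ for $x\ge\frac12$. Summing over the 3-flats, put $f=\sum_\Pi k_0(\dist(\cdot,\Pi)/R)$. This function is symmetric, and it equals $\sqrt R\,\Gamma$ within distance $2\kappa R$ of $z$.

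In codimension three, $\Delta\dist^{-1/2}=-\frac14\dist^{-5/2}$. So $\Delta f\le-c/R^2$ in that ball. We apply Proposition \ref{p1}(c) to the original process, and use (\ref{eq:M}) and $\sqrt{nM_1(n)}=o(R^2)$:
\[
\Ex f(z_\tau)-f(z)\le-\frac{c\chi^2\Ex\tau}{R^2}+\frac{CM_2(n)}{R}+o(1)\le-c\theta^2+C\chi^2\theta+o(1).
\]
For small $\chi$ and large $R$, the right side is at most a negative constant. Since $f\ge0$ and $f(z)\le C$, part (a) follows.

\emph{Part (c).} We are in the bistable case, and we take $E=A$. Except at finitely many points, $w_i$ lies between $\one\{g>\lambda^i(A,B)\}$ and twice this indicator. The same holds for the mirror chain with $\lambda^i(B,A)$. Hence
\[
\alpha\le\tfrac4\pi\rho_{\lambda(A,B)},\qquad\bar\alpha\ge\tfrac2\pi\arctan\big(\tfrac12\rho_{\lambda(B,A)}\big).
\]
Since $\lambda(A,B)>\lambda(B,A)$, Proposition \ref{p2}(b) gives $\alpha<\bar\alpha$ for small $\chi$. For each ordered pair of this kind choose $\alpha<\beta_1<\beta_2<\bar\alpha$. Let $\beta$ be the least of the numbers $\beta_2$, and $\eta$ the least of the numbers $(\beta_2-\beta_1)/2$.

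Let $\bar F$ be the function of Proposition \ref{p3}(a) for the mirror chain, with exponent $\beta_2$. Then
\[
L\bar F\le-c_*r^{\beta_2-2}\one_\cB+C_*W .
\]
On $\cB$ we have $r\lesssim1+d_A$, so $\Ex\bar F_{n_0}\lesssim(d_A(z)+\sqrt R)^{\beta_2}$. Before $\tau$ we have $r\lesssim R$. With (\ref{eq:corner}) this gives
\begin{equation}
\begin{split}
\Ex\,\#\{t<\tau:(X_t,Y_t)\in\cB\}&\lesssim n_0+R^{2-\beta_2}\big((d_A(z)+\sqrt R)^{\beta_2}+R^{\beta_1}\big)\\
&\lesssim R^2\big((d_A(z)/R)^\beta+R^{-\eta}\big).
\end{split}
\label{eq:Btime}
\end{equation}
An iteration in $\cA$ with $s_t\ne A$ has $\eps_t\ge\eps_*$, and the expected number of these is $O(R)$. This proves the first statement.

Now suppose that $d_A(z)\le R^{1-\eta}$, so that (\ref{eq:Btime}) is $O(R^{2-\eta\beta})$. Let $\tau'$ be the first $t\ge n_0$ with $(X_t,Y_t)\in\cA$, and put $k=\lceil R^{2-\eta\beta/2}\rceil$. If $\tau'>\tau$, then either $\tau<k$ or at least $k-n_0$ iterations before $\tau$ lie in $\cB$. By (\ref{eq:early}) and (\ref{eq:Btime}),
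\[
\Pb(\tau'>\tau)\lesssim R^{-\eta\beta/4}.
\]
Since $\bar F_{\tau'}=0$, optional stopping and (\ref{eq:corner}) give $\Ex[\bar F_\tau;\tau'\le\tau]\lesssim R^{\beta_1}$.

Suppose that the block is regular, (\ref{eq:D}) holds, and $d_A(z_\tau)>(R/2)^{1-\eta}$. Then the final point is in $\cB$, with $r\ge d_A$ and $D\le r^{1/4}$, so $\bar F_\tau\gtrsim R^{\beta_2(1-\eta)}$. Together with $\tau'\le\tau$, this has probability $O(R^{\beta_1-\beta_2(1-\eta)})=O(R^{-\eta})$. The second statement follows after decreasing $\delta$ if necessary. \qed

\end{document}
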